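\documentclass[a4paper,oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\mm}{\mathbf m}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}
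\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\ii}{\mathrm i}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Detecting Arbitrary Patterns of Change\\ in Stable Multitype Galton--Watson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the offspring and innovation distributions of a multitype Galton--Watson process are constant in time, against alternatives that may change at every step in any deterministic pattern. The processes are uniformly stable, with bounded innovation means and with probabilities of small innovations bounded from below. For a closed family of innovation laws, a uniformly consistent test exists if and only if no member is a proper mixture of members. The offspring laws need no further restriction. For constant or Poisson innovations an explicit online test attains the optimal detection boundary in the generating function distance. For Poisson innovations of size $K$ and light-tailed offspring we prove a dichotomy: if the dynamics may fluctuate slightly after a change, then, apart from a boundary case, the optimal delay at high power is either bounded or exponential in $K$. The two cases are separated by a comparison of equilibria and spectral densities.
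\end{abstract}

\section{Introduction}

Most of the theory of change detection is concerned with a single break, after which the model is constant again. The living conditions of a population, however, may drift, oscillate, or jump in every generation. All of these violate the hypothesis of constancy, and one would like to know which of them can be noticed.

Our subject is the $p$-type Galton--Watson process with innovations (immigration). \citet{ned} allows its offspring and innovation distributions to depend on time in any way, and tests the null hypothesis $\cH_0$ that they do not. The power results of that paper concern one change in the expected values. We ask whether $\cH_0$ can be tested against every pattern of variation, and at what cost.

For independent observations with unrestricted distributions this is impossible. If the distribution of each observation is drawn independently at random, then the sample is again i.i.d., so every test fails against some strongly varying sequence. Branching processes are different, because the members of a generation share their offspring distribution. After an empty generation the innovation may send zero, one or two individuals into the unknown environment. This randomized experiment measures the variance of the environment over time, whatever its temporal pattern.

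We work with uniformly stable processes having bounded innovation means, in which these small innovations have probabilities bounded from below (Assumption \ref{as1}). There are three main conclusions.

First, for a closed family of innovation laws, $\cH_0$ can be tested with uniform consistency against all patterns exactly when no member of the family is a proper mixture of members (Theorem \ref{iff}). No such condition is needed for the offspring laws.

Second, suppose that the innovation law is constant but unknown, or Poisson with freely varying means. Then an explicit online procedure detects all offspring fluctuations of root mean square size $\ell^{-1/4}$, up to constant and logarithmic factors, in any window of length $\ell$. Size is measured by generating functions. The procedure needs no training sample, and its level is nonasymptotic (Theorem \ref{test}). Neither the rate nor the logarithms can be improved (Theorem \ref{lower}). The first two conclusions extend to GINAR($p$) processes whose offspring laws have an atom at zero bounded from below.

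Third, we determine how the cost depends on the size $K$ of the population, for Poisson innovations and offspring with exponential moments (Theorem \ref{large}). Let the dynamics after a change be allowed to fluctuate in an arbitrarily small neighbourhood of a new value. If the equilibrium moves, or the spectral density increases at some frequency and in some direction, then a bounded number of observations reveals the change. If the equilibrium is preserved and the spectral density strictly decreases at all frequencies, then the optimal delay at high power is exponential in $K$. For example, a change from Bernoulli to Poisson offspring with the same mean is seen in bounded time, while the reverse change can stay hidden for $e^{cK}$ generations.

We mention the papers closest to ours. The monitoring framework is due to \citet{chu} and \citet{hor}. Offline tests for INAR($p$) models are given by \citet{pap}, and \citet{hud} monitor counts by empirical generating functions. Recently \citet{bon} obtained nearly logarithmic delays for a general change of the marginal distribution of a time series, and \citet{ram} characterized detectability for observations that are i.i.d.\ before and after the change. In these works the new regime persists. \citet{zhao} and \citet{awa} test an INAR(1) model against an i.i.d.\ random thinning probability, which is one particular pattern. That heterogeneity can imitate reproduction is an old theme, see \citet{fel}. For supercritical controlled branching processes \citet{bra} show that population sizes do not separate demographic from environmental noise. Theorem \ref{large} gives the time scale of such a confusion in the stable model. We are not aware of earlier results on these three questions. The sources of the techniques are credited where they are used.

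Section \ref{main} contains the results, Section \ref{examples} gives examples and counterexamples, and the proofs are in Section \ref{proofs}. Our aim is to find the limits of detection, and the numerical constants of the procedure have not been tuned for practical use.

\section{Main results}\label{main}

\subsection{Multitype Galton--Watson processes}

Let $\N=\{0,1,\dots\}$. We observe the $\N^p$-valued process
\[
X_n=\sum_{j=1}^p\sum_{k=1}^{X_{n-1,j}}\xi_j(n,k)+\eta(n),\qquad n\ge1,
\]
where $X_0$ and the vectors $\xi_j(n,k)\sim F_{n,j}$ and $\eta(n)\sim G_n$ are independent. The components of these vectors may be dependent. The deterministic sequence $(F_{n,1},\dots,F_{n,p},G_n)_{n\ge1}$ is called the \emph{environment}, and $\cH_0$ states that it is constant.

We write $|\cdot|$ for the $\ell^1$ norm of vectors and the induced matrix norm, $e_j$ for the unit vectors, and $\|F-F'\|_1=\sum_x|F(x)-F'(x)|$. For $s\in[0,1]^p$ let $s^x=\prod_is_i^{x_i}$, with $0^0=1$. The generating functions of $F_{n,j}$ and $G_n$ are $f_{n,j}(s)$ and $g_n(s)$. The $j$-th column of the matrix $\mm_n$ is the mean of $F_{n,j}$. A law on $\N^p$ is called Poisson if its components are independent and Poisson.

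\begin{assumption}\label{as1}
The following hold with some constants $B,K\ge1$ and $\rho\in(0,1)$.
\begin{enumerate}
\item The process is uniformly stable: $|\mm_{n+k}\cdots\mm_{n+1}|\le B\rho^k$ for $n\ge0$, $k\ge1$.
\item $E|X_0|\le K$, and $E|\eta(n)|\le K$ for all $n$.
\item $G_n(ie_j)\ge e^{-K}$ for $i=0,1,2$ and all $n,j$.
\end{enumerate}
\end{assumption}

Only first moments are required, and the environment need not be regular in time.

A \emph{window} is a set $J=\{n-\ell+1,\dots,n\}$ of positive integers; $\ell$ always denotes its length. For a sequence $v$ in a normed space put
\[
\cV_J(v)=\frac1{2\ell}\sum_{k,k'\in J}\|v_k-v_{k'}\|^2 .
\]
For real sequences this is the sum of squared deviations from the average over $J$. We measure the variation of the offspring and innovation laws by
\[
\cE_\xi(J)=\sum_{j=1}^p\int_{[0,1]^p}\cV_J\big(f_{\cdot,j}(s)\big)\,ds,\qquad \cE_\eta(J)=\cV_J(G_\cdot),
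\]
the latter in the norm $\|\cdot\|_1$. For offspring laws on a fixed finite set, $\cE_\xi$ is comparable to the sum of squared deviations of the offspring probabilities. We also use the average total variation distance
\[
\Delta_N=\frac1{N^2}\sum_{n,n'=1}^N\Big(\sum_{j=1}^p\|F_{n,j}-F_{n',j}\|_1+\|G_n-G_{n'}\|_1\Big).
\]
None of these quantities depends on the order in which the distributions occur.

\subsection{Test statistics and alternative hypothesis}

Fix a level $\alpha\in(0,1)$ and a nonempty family $\cG$ of innovation laws admitted under $\cH_0$. It may consist of all laws. Let $I_n=\one\{X_{n-1}=0\}$. For a window $J$, a type $j$, a point $s\in[0,1]^p$ and $i=0,1,2$ define
\[
\widehat b(x)=\frac1\ell\sum_{n\in J}I_n\one\{X_n=x\},\qquad
\widehat b_i=\widehat b(ie_j),\qquad
\widehat a_i=\frac1\ell\sum_{n\in J}I_n\one\{X_n=ie_j\}\,s^{X_{n+1}} .
\]
Put
\[
H(a,b)=a_0a_2b_1^2-a_1^2b_0b_2,\qquad
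d_\cG(b)=\inf_{t\in[0,1],\,G\in\cG}\ \sum_{x\in\N^p}2^{-p-|x|}\,|b(x)-tG(x)| .
\]
The polynomial $H$ is a moment determinant of the kind used to detect mixtures, see \citet{lin}. Let $\langle\cdot\rangle=p^{-1}\sum_j\int\cdot\,ds$ be the average over $(j,s)$. For a window with right endpoint $n$ let
\[
S(J)=\big\langle|H(\widehat a,\widehat b)|\big\rangle+d_\cG(\widehat b),\qquad
L(J)=\log\frac6\alpha+2\log\Big(\frac n\ell\log_2(8\ell)\Big).
\]
The penalty $L$ follows the multiscale calibration idea of \citet{dum}. The rejection time is
\[
\tau=\inf\Big\{n+1:\ S(J)>100\sqrt{L(J)/\ell}\ \text{ for some window $J$ with right endpoint }n\Big\}.
\]
For $\beta\in(0,1)$ write $T_\beta(J)=\sqrt\ell\,\big(\sqrt{L(J)}+1/\beta\big)$.

\begin{theorem}\label{test}
There is a constant $C=C(p,B,\rho)$ such that the following statements hold.
\begin{enumerate}
\item If $\cH_0$ holds and $G_1\in\cG$, then $P(\tau<\infty)\le\alpha$. No other assumption is needed.
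\item Under Assumption \ref{as1} we have $P(\tau\le\max J+1)\ge1-\beta$ for every window $J$ with
\[
\cE_\xi(J)\ge e^{CK}\big(\cE_\eta(J)+T_\beta(J)\big).
\]
\item If, in addition to Assumption \ref{as1}, all $G_n$ and all members of $\cG$ are Poisson, then the same conclusion holds whenever
\[
\cE_\xi(J)+\cE_\eta(J)\ge e^{CK}\,T_\beta(J).
\]
\end{enumerate}
\end{theorem}

For a constant innovation law $\cE_\eta=0$. Thus for constant or Poisson innovations every offspring fluctuation of root mean square size $(L(J)/\ell)^{1/4}$, times a large constant, is detected. The next theorem identifies the innovation families for which $\cH_0$ can be tested against all patterns.

\begin{theorem}\label{iff}
Fix $B,\rho,K$. Let $\cG$ be a nonempty $\|\cdot\|_1$-closed family of laws satisfying the conditions that Assumption \ref{as1} imposes on $G_n$. Let $\mathcal A$ be the class of processes satisfying Assumption \ref{as1} with $G_n\in\cG$ for all $n$. The following are equivalent.
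\begin{enumerate}
\item If $\pi$ is a probability measure on $\cG$ and $\int G\,\pi(dG)\in\cG$, then $\pi$ is a point mass.
\item There is a stopping time $\sigma$ such that $P(\sigma<\infty)\le\alpha$ for all processes in $\mathcal A$ satisfying $\cH_0$, and for every $\varepsilon>0$
\[
\sup\big\{P(\sigma>N):\ \text{processes in $\mathcal A$ with }\Delta_N\ge\varepsilon\big\}\to0,\qquad N\to\infty .
\]
\end{enumerate}
If they hold, one can take $\sigma=\tau$.
\end{theorem}

The boundary in Theorem \ref{test} cannot be improved, even if the null model is known and the innovation law never changes.

\begin{theorem}\label{lower}
Fix a process satisfying $\cH_0$ whose mean matrix has spectral radius less than $1$. Suppose that $X_0$, the offspring and the innovations have finite second moments, and that some offspring law is nondegenerate. For every $\beta\in(0,1)$ there are $c>0$ and $R_0$ with the following property.

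Let $\sigma$ be a stopping time with $P(\sigma<\infty)\le\alpha$ for this process, and take any $R\ge R_0$ disjoint windows of lengths at least $\log R$. Then the offspring laws can be modified inside one of these windows, $J$, so that
\[
\cE_\xi(J)\ge c\sqrt{\ell\log R}\qquad\text{and}\qquad P(\sigma\le\max J)\le\alpha+\beta .
\]
The modified process is uniformly stable, with $B$ and $\rho$ depending only on the original one.
\end{theorem}

Consecutive windows of equal length show that the term $\log(n/\ell)$ in $L(J)$ is necessary. The windows $(2^r,2^{r+1}]$, $R<r\le2R$, show the same for the term $\log\log\ell$.

\subsection{Large populations}

The procedure $\tau$ waits for empty generations, and this is reflected by the factor $e^{CK}$. We now show that an exponential cost is inherent in the problem, and describe the changes that cause it.

A \emph{regular dynamics} is a pair $\theta=(F,\lambda)$. Here $\lambda\in(0,\infty)^p$, and $F=(F_1,\dots,F_p)$ are offspring laws with some finite exponential moment, whose mean matrix $\mm$ has spectral radius less than $1$. At population scale $K=1,2,\dots$ the innovations are Poisson with mean $K\lambda$. Put
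\begin{gather*}
\bar x=(\bI-\mm)^{-1}\lambda,\qquad \bV=\sum_{j=1}^p\bar x_j\Cov(F_j)+\operatorname{diag}(\lambda),\\
\bS(\omega)=(\bI-\mm e^{\ii\omega})^{-1}\,\bV\,(\bI-\mm^\top e^{-\ii\omega})^{-1}.
\end{gather*}
Then $K\bar x$ is the stationary mean and $K\bS/(2\pi)$ is the spectral density.

Fix regular dynamics $\theta\ne\theta'$. Primed objects belong to $\theta'$. Let $X_0=\lfloor K\bar x\rfloor$, and let $k^*=k^*(K)\ge0$ be arbitrary. Under the alternative $\cH_A(\delta)$ the dynamics is $\theta$ for $n\le k^*$. For $n>k^*$ the innovations are Poisson with mean $K\lambda_n$, and the environment is arbitrary subject to
\begin{equation}\label{nbhd}
|\lambda_n-\lambda'|+\sum_{j}\sum_x(1+|x|^3)\,|F_{n,j}(x)-F'_j(x)|\le\delta .
\end{equation}
The \emph{optimal delay} $N(K)$ is the smallest $N$ for which some test based on $X_0,\dots,X_{k^*+N}$ has level $\alpha$ under the constant dynamics $\theta$, and power at least $1-\beta$ against every environment in $\cH_A(\delta)$. The test may use $\theta$, $\theta'$ and $k^*$.

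\begin{theorem}\label{large}
There is $\beta_0=\beta_0(\alpha,\theta,\theta')>0$ with the following property. For every $\beta\in(0,\beta_0]$ and every sufficiently small $\delta>0$ there are $c,C>0$, independent of $K$ and $k^*$, such that the following statements hold for all large $K$.
\begin{enumerate}
\item If $\bar x'\ne\bar x$, or if $\bS(\omega)-\bS'(\omega)$ has a negative eigenvalue for some $\omega$, then $N(K)\le C$.
\item If $\bar x'=\bar x$ and $\bS(\omega)-\bS'(\omega)$ is positive definite for every $\omega$, then
\[
e^{cK}\le N(K)\le e^{CK}.
\]
\end{enumerate}
\end{theorem}

The theorem leaves open the boundary case in which $\bar x'=\bar x$ and $\bS-\bS'$ is everywhere positive semidefinite but somewhere singular. Our lower bound lets the innovation means fluctuate together with the offspring laws.

\begin{remark}\label{rem}
For $\delta=0$, which is the classical single break, the delay is bounded in case (ii) as well. The exponential delay is therefore caused by the arbitrarily small fluctuations.
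\end{remark}

\begin{remark}
No procedure satisfies (i) and (iii) of Theorem \ref{test}, for the family of all Poisson laws, with $e^{o(K)}$ in place of $e^{CK}$. Indeed, in case (ii) above $F\neq F'$. Take $k^*=\lfloor e^{cK/2}\rfloor$ and $J=\{1,\dots,2k^*\}$. For small $\delta$ the processes in $\cH_A(\delta)$ satisfy Assumption \ref{as1} with a constant multiple of $K$, and their $\cE_\xi(J)$ is of order $\ell$, while $T_\beta(J)=O(\sqrt{\ell\log\log\ell})$. Such a procedure would give $N(K)\le k^*+1$.
\end{remark}

\subsection{GINAR($p$) processes}

A GINAR($p$) process is an $\N$-valued sequence
\[
Z_n=\sum_{j=1}^p\sum_{k=1}^{Z_{n-j}}\zeta_j(n,k)+\eta(n),\qquad n\ge1 .
\]
It is embedded in the Galton--Watson process $X_n=(Z_n,\dots,Z_{n-p+1})^\top$. Only the first type receives innovations, so (iii) of Assumption \ref{as1} fails for $p>1$. For this model $F_{n,j}$ and $G_n$ denote the laws of $\zeta_j(n,k)$ and $\eta(n)$ on $\N$, and $\cE_\xi,\cE_\eta,\Delta_N,d_\cG$ are defined with these one-dimensional laws.

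\begin{assumption}\label{as2}
The embedded process satisfies (i) and (ii) of Assumption \ref{as1}, where $B\rho^{p-1}\ge1$. The numbers $G_n(0),G_n(1),G_n(2)$ and $F_{n,j}(0)$ are all at least $e^{-K}$.
\end{assumption}

We now take $\widehat b(x)=\ell^{-1}\sum_{n\in J}I_n\one\{Z_n=x\}$, $\widehat b_i=\widehat b(i)$, and
\[
\widehat a_i=\frac1\ell\sum_{n\in J}I_n\one\{Z_n=i,\ Z_{n+1}=\dots=Z_{n+j-1}=0\}\,s^{Z_{n+j}},\qquad s\in[0,1].
\]
In $\langle\cdot\rangle$ the variable $s$ is integrated with respect to the average of Lebesgue measure and the point mass at $1$. In the definition of $\tau$ we replace $100$ by $100p$ and $n+1$ by $n+p$.

\begin{theorem}\label{ginar}
With these definitions Theorems \ref{test}--\ref{lower} hold in the class of GINAR($p$) processes, with Assumption \ref{as2} in place of Assumption \ref{as1}, and with $\max J+p$ in place of $\max J+1$.
\end{theorem}

\section{Examples}\label{examples}

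\subsection{2-type Galton--Watson process}

Two examples show that the conditions of Theorem \ref{test} have a real role. In both, $X_0=0$, type $2$ has no offspring, and type $1$ has offspring of type $2$ only.

First let the innovations be uniform on $\{0,e_1,e_2,2e_2\}$. There is never more than one individual of type $1$. Hence, if the $F_{n,1}$ are drawn independently from two different Bernoulli laws, the averaged law of the process satisfies $\cH_0$, although $\cE_\xi(J)$ is typically of order $\ell$. So the case $i=2$ of Assumption \ref{as1}(iii) cannot be omitted.

Next let the innovations have independent components, the first uniform on $\{0,1,2\}$ and the second geometric on $\N$. Let a type $1$ individual have one child with a small probability $a$, and none otherwise. The pairs $(X_{n,1},X_{n+1,2})$, $n\ge1$, are i.i.d. Write their law as $P_1(x)P_2(y)(1+v_x(y))$, where $P_1,P_2$ are the marginals. Then $v_0+v_1+v_2=0$, and $v_x(y)=O(a)$ uniformly, since neighbouring geometric probabilities have a fixed ratio. With $u_k(x)=\one\{x=k\}-1/3$, this law is the average over independent symmetric signs $\varsigma_k$ of the product laws
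\[
P_1(x)\Big(1+a^{1/2}\sum_{k=0}^2\varsigma_ku_k(x)\Big)\cdot P_2(y)\Big(1+a^{-1/2}\sum_{k=0}^2\varsigma_kv_k(y)\Big).
\]
We can therefore switch off reproduction at any set of times and give the corresponding innovation components these laws, without changing the averaged law of the process. All these environments satisfy Assumption \ref{as1} with common constants. So no procedure satisfies (i) and (ii) of Theorem \ref{test}, for the family of all laws, without the term $\cE_\eta$.

\subsection{GINAR($1$) process}

Let $p=1$, and let $m$ and $v$ be the offspring mean and variance. Then $\bV=\bar x(v+1-m)$, and $1/\bS$ is affine in $\cos\omega$. When $\bar x'=\bar x$, case (ii) of Theorem \ref{large} therefore means that
\[
\frac{v+1-m}{(1\pm m)^2}>\frac{v'+1-m'}{(1\pm m')^2}\qquad\text{for both signs}.
\]
Case (i) means that one of these inequalities is strictly reversed. The table gives the optimal delay for some changes with $\bar x'=\bar x$ and $0<m<1$.

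\begin{center}
\begin{tabular}{|l|l||l|}\hline
offspring before & offspring after & optimal delay\\\hline\hline
Bernoulli($m$) & Poisson($m$) & bounded\\\hline
Poisson($m$) & Bernoulli($m$) & exponential\\\hline
Poisson($1/2$) & Bernoulli($m'$), $5/13<m'<3/5$ & exponential\\\hline
Poisson($1/2$) & Bernoulli($m'$), $m'<5/13$ or $3/5<m'<1$ & bounded\\\hline
regular, $v>m^2+3m$ & no offspring & exponential\\\hline
\end{tabular}
\end{center}

The first row is the kind of change simulated by \citet{ned}. The last row shows that even the complete end of reproduction can remain unnoticed for an exponentially long time.

\section{Theoretical details and proofs}\label{proofs}

Positive constants $c,C$ may change from line to line.

\subsection{Moments and martingale differences}

We treat the two models together. Let $q=1$ in the multitype case and $q=p$ in the GINAR($p$) case. ``The assumption'' means Assumption \ref{as1} or \ref{as2}, respectively. In this subsection $C$ depends only on $p,B,\rho$.

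Let $\cF_n=\sigma(X_0,\dots,X_n)$. Write $\widehat b_i=\ell^{-1}\sum_{J}D_{n,i}$ and $\widehat a_i=\ell^{-1}\sum_JD_{n,i}Y_n$. The summands are $[0,1]$-valued functions of $X_{n-1},\dots,X_{n+q}$. For $[0,1]$-valued arguments we have
\begin{equation}\label{lip}
\begin{split}
|H(a,b)-H(\tilde a,\tilde b)|&\le2\sum_{i=0}^2\big(|a_i-\tilde a_i|+|b_i-\tilde b_i|\big),\\
|d_\cG(b)-d_\cG(\tilde b)|&\le\sum_x\omega_x|b(x)-\tilde b(x)|,
\end{split}
\end{equation}
where the weights $\omega_x$ are those in the definition of $d_\cG$. They sum to $1$.

\begin{lemma}\label{ident}
There are deterministic $\gamma_{n,i},A_n,\varphi_n\in[0,1]$, depending on $(j,s)$ and constant in $n$ under $\cH_0$, such that
\[
E(D_{n,i}\mid\cF_{n-1})=I_n\gamma_{n,i},\qquad E(D_{n,i}Y_n\mid\cF_{n-1})=I_n\gamma_{n,i}A_n\varphi_n^i .
\]
Under the assumption $\gamma_{n,i}\ge e^{-K}$, $A_n\ge e^{-qK}$, and
\[
\cV_J(\gamma_{\cdot,i})+\cV_J(A)\le C\big(\cE_\eta(J)+1\big),\qquad
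\cE_\xi(J)\le e^{CK}\big(\langle\cV_J(\varphi)\rangle+1\big).
\]
\end{lemma}

\begin{proof}
After an empty generation the population consists of the innovation. In the multitype case the branching property gives the identities with
\[
\gamma_{n,i}=G_n(ie_j),\qquad A_n=g_{n+1}(s),\qquad \varphi_n=f_{n+1,j}(s).
\]
Shifting $J$ by $k$ changes $\cV_J$ by at most $4k$ for a sequence of diameter at most $2$, and the inequalities follow.

In the GINAR($p$) case successive conditioning gives $\gamma_{n,i}=G_n(i)$ and
\[
A_n=g_{n+j}(s)\prod_{l=1}^{j-1}G_{n+l}(0),\qquad \varphi_n=\varphi_n(s)=f_{n+j,j}(s)\prod_{l=1}^{j-1}F_{n+l,l}(0).
\]
Hence $|A_n-A_{n'}|\le\sum_{l=1}^j\|G_{n+l}-G_{n'+l}\|_1$. Since $f_{n+j,j}(s)=\varphi_n(s)/\varphi_n(1)$ and $\varphi_n(1)\ge e^{-pK}$, also
\[
|f_{n+j,j}(s)-f_{n'+j,j}(s)|\le e^{pK}\big(|\varphi_n(s)-\varphi_{n'}(s)|+|\varphi_n(1)-\varphi_{n'}(1)|\big).
\]
Square, sum and shift the window as before.
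\end{proof}

\begin{lemma}\label{mix}
Suppose the assumption holds, and let $k_0$ be the smallest integer with $B\rho^{k_0}\le1/2$. Then $w_n:=EI_n\ge e^{-CK}$ for $n>k_0$. If each $U_n$ is a $[0,1]$-valued function of $X_{n-1},\dots,X_{n+q}$, then $\Var(\sum_{n\in J}U_n)\le CK\ell$.
\end{lemma}

\begin{proof}
Regard $X_0$ as the innovation at time $0$. We have $E|X_n|\le BK/(1-\rho)$, and an individual of generation $k$ has descendants in generation $n$ with probability at most $B\rho^{n-k}$.

Let $n\ge k_0$. If $n-k\ge k_0$, then by Jensen's inequality the innovation at time $k$ contributes nothing to $X_n$ with probability at least $(1-B\rho^{n-k})^K\ge\exp(-2KB\rho^{n-k})$. For the remaining $k_0$ values of $k$ this probability is at least $G_k(0)\ge e^{-K}$. These events are independent, so $P(X_n=0)\ge e^{-CK}$.

For $n'>n+q+1$, compute $U_{n'}$ from the families of the innovations arriving after time $n+q$ only. The result is independent of $U_n$. It equals $U_{n'}$ unless generation $n+q$ has descendants in generation $n'-1$. Hence $|\Cov(U_n,U_{n'})|\le CK\rho^{n'-n-q-1}$, and we sum these bounds.
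\end{proof}

The next proposition shows that the statistic, evaluated at expected frequencies, dominates the variation of the environment. Let $a_i=E\widehat a_i$, $b_i=E\widehat b_i$, $b(x)=E\widehat b(x)$, and
\[
\cS(J)=\langle|H(a,b)|\rangle+d_\cG(b).
\]

\begin{proposition}\label{key}
Under the assumption, $\cE_\xi(J)\le e^{CK}\big(\ell\cS(J)+\cE_\eta(J)+1\big)$. If moreover all $G_n$ and all members of $\cG$ are Poisson, then $\cE_\eta(J)\le e^{CK}\big(\ell\cS(J)+1\big)$.
\end{proposition}

\begin{proof}
We omit $J$ from the notation. As $\cE_\xi+\cE_\eta\le C\ell$, we may assume $\ell\ge2k_0$. Put $[v]=\ell^{-1}\sum_{n\in J}w_nv_n$. Then $[1]\ge e^{-CK}$, and Lemma \ref{ident} gives $b_i=[\gamma_{\cdot,i}]$ and $a_i=[\gamma_{\cdot,i}A\varphi^i]$. For any sequences $u,v,\tilde v$,
\begin{equation}\label{cov}
[u][uv\tilde v]-[uv][u\tilde v]=\frac1{2\ell^2}\sum_{n,n'\in J}w_nw_{n'}u_nu_{n'}(v_n-v_{n'})(\tilde v_n-\tilde v_{n'}).
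\end{equation}

Let $h_i=[A\varphi^i]/[1]$ and $\tilde a_i=b_ih_i$. Apply \eqref{cov} with $u=A$ and $v=\tilde v=\varphi$. The pairs having an index at most $k_0$ contribute at most $k_0$ to $\cV(\varphi)$, so
\[
\ell H(\tilde a,b)=\ell\,b_0b_1^2b_2\,(h_0h_2-h_1^2)\ge e^{-CK}\cV(\varphi)-k_0 .
\]
By \eqref{cov} with $u=1$ and the Cauchy--Schwarz inequality,
\[
\ell|a_i-\tilde a_i|\le e^{CK}\sqrt{\cV(\gamma_{\cdot,i})\,\cV(A\varphi^i)} .
\]
Furthermore $\cV(A\varphi^i)\le2\cV(A)+8\cV(\varphi)$. Lemma \ref{ident} and \eqref{lip} now give
\[
\ell H(a,b)\ge e^{-CK}\cV(\varphi)-e^{CK}\Big(\cE_\eta+1+\sqrt{(\cE_\eta+1)\cV(\varphi)}\Big).
\]
By the inequality of arithmetic and geometric means the square root term can be absorbed in the other two, at the price of increasing $C$. Averaging over $(j,s)$ and using Lemma \ref{ident} proves the first claim.

In the Poisson case $2b_0b_2-b_1^2$ vanishes when $b$ is replaced by $tG$ with $G\in\cG$. This polynomial is Lipschitz on $[0,1]^3$, so $2b_0b_2-b_1^2\le Cd_\cG(b)$. Let $\mu_n$ be the mean of $G_n$. Then $2b_0b_2-b_1^2$ is the expression \eqref{cov} with $u_n=G_n(0)$ and $v_n=\tilde v_n=\mu_{n,j}$. Sum over the components $j$ of the innovation, and use $\|G_n-G_{n'}\|_1\le2|\mu_n-\mu_{n'}|$. We get $\ell d_\cG(b)\ge e^{-CK}(\cE_\eta-4k_0)$.
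\end{proof}

\subsection{Proofs of the results on arbitrary patterns}

The proofs in this subsection apply to both models, so they also establish Theorem \ref{ginar}.

\begin{proof}[Proof of Theorem \ref{test}]
(i) Let $U_n$ stand for the summand of any of the averages $\widehat a_i,\widehat b_i,\widehat b(x)$. Replace each $U_n$ by $E(U_n\mid\cF_{n-1})$. Under $\cH_0$ the averages become $t\gamma_iA\varphi^i$, $t\gamma_i$ and $tG_1(x)$, where $t=\ell^{-1}\sum_JI_n$. At these values both $H$ and $d_\cG$ vanish.

Write
\[
U_n-E(U_n\mid\cF_{n-1})=\sum_{k=0}^q\big(E(U_n\mid\cF_{n+k})-E(U_n\mid\cF_{n+k-1})\big).
\]
For fixed $k$ the terms form a martingale difference sequence in $n$, and each lies in a predictable interval of length $1$. Fix a block $(r2^h,(r+2)2^h]$ with $h,r\in\N$, and let $T=2^{h+1}$ be its length. Let $M$ be the largest absolute partial sum of one such sequence over the block. The maximal form of the martingale inequality of \citet{hoe} gives $P(M\ge y)\le2e^{-2y^2/T}$, whence $Ee^{M^2/T}\le3$.

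The sum over any window inside the block is at most $2M$ in absolute value. By \eqref{lip}, all these windows satisfy
\[
\ell S(J)\le\big(24(q+1)+2\big)\overline M\le50q\,\overline M ,
\]
where $\overline M$ is an average of such maxima with fixed weights. Jensen's inequality gives $Ee^{\overline M^2/T}\le3$. Put
\[
y_{h,r}=\log\big(3(h+1)(h+2)(r+1)(r+2)/\alpha\big).
\]
Since $\sum_{h,r}3e^{-y_{h,r}}=\alpha$, with probability at least $1-\alpha$ we have $\overline M^2\le Ty_{h,r}$ for all blocks.

A window with right endpoint $n$ lies in the block with $h=\lceil\log_2\ell\rceil$ and $r=\lfloor(n-\ell)/2^h\rfloor$. For this block $T\le4\ell$, $h+2\le\log_2(8\ell)$ and $r+1\le n/\ell$, so $y_{h,r}\le L(J)$. On the above event, therefore, $S(J)\le100q\sqrt{L(J)/\ell}$ for every window.

(ii)--(iii) By Lemma \ref{mix} and \eqref{lip}, $E|S(J)-\cS(J)|\le C\sqrt{K/\ell}$. Markov's inequality yields the implication
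\begin{equation}\label{power}
P(\tau>\max J+q)>\beta\quad\Longrightarrow\quad \ell\cS(J)\le C\sqrt K\,T_\beta(J).
\end{equation}
As $T_\beta(J)\ge1$, both statements follow from Proposition \ref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Assume (i). The level of $\tau$ has been established. Suppose that for some $\varepsilon,\beta>0$ and infinitely many $N$ there is a process in $\mathcal A$ with $\Delta_N\ge\varepsilon$ and $P(\tau>N)>\beta$. Take $J=\{1,\dots,N-q\}$. Then $L(J)=O(\log\log N)$, so \eqref{power} gives $\cS(J)\to0$.

We have $b=[1]\int G\,\pi_N(dG)$, where $\pi_N$ puts mass $w_n/\sum_Jw_k$ on $G_n$, $n\in J$. The family $\cG$ is closed and has bounded means, so it is compact. Along a subsequence $\pi_N\to\pi$ weakly and $[1]\to t>0$. As $d_\cG(b)\to0$, compactness gives $t\int G\,\pi(dG)=\tilde t\,\tilde G$ for some $\tilde t\in[0,1]$ and $\tilde G\in\cG$. The total masses show that $t=\tilde t$. So $\pi$ is a point mass, and
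\[
\iint\|G-G'\|_1^2\,\pi_N(dG)\pi_N(dG')\to0 .
\]
By the lower bound on $w_n$ this implies $\cE_\eta(J)/\ell\to0$. Proposition \ref{key} then gives $\cE_\xi(J)/\ell\to0$.

The laws $F$ with $\sum_x|x|F(x)\le B$ form a compact set. On pairs of such laws $\int(f-f')^2ds$ is continuous and vanishes only on the diagonal. Hence for each $\varepsilon'>0$ there is $C'$ with $\|F-F'\|_1\le\varepsilon'+C'\int(f-f')^2ds$. It follows that $\Delta_N\to0$ along the subsequence, a contradiction.

Now suppose that (i) fails for a measure $\pi$. Take $X_0=0$ and no reproduction, and draw the $G_n$ independently from $\pi$. The averaged law is that of a process in $\mathcal A$ satisfying $\cH_0$, so under it $P(\sigma<\infty)\le\alpha$. On the other hand, $\Delta_N$ converges in probability to $\iint\|G-G'\|_1\,\pi(dG)\pi(dG')>0$. So (ii) would force the averaged value of $P(\sigma\le N)$ to tend to $1$.
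\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use random signs, as in minimax signal detection \citep{ing}. Let $P_0$ be the null law and $\mm$ its mean matrix. One of the windows, $J$, satisfies $P_0(\sigma\in J)\le1/R$.

Let $F_j$ be nondegenerate. Choose a function $h$ with $|h|\le1$, $\sum_xh(x)F_j(x)=0$ and $v:=\sum_xh(x)^2F_j(x)>0$. For $n\in J$ let
\[
F_{n,j}=(1+\varsigma_n\varepsilon h)F_j,\qquad \varepsilon=\varepsilon_0(\log R/\ell)^{1/4}\le\varepsilon_0,
\]
where the $\varsigma_n$ are independent symmetric signs. We have $\mm_n\le(1+\varepsilon_0)\mm$ entrywise, so these processes are uniformly stable for small $\varepsilon_0$. Moreover $X_n=\mm_nX_{n-1}+E\eta(n)+M_n$, where $E|M_n|^2\le C(1+E|X_{n-1}|)$. Iterating this recursion shows that $E|X_n|^2\le C$, uniformly in $n$, the signs and small $\varepsilon_0$.

Let $Q$ be the law averaged over the signs. It is Markov. Given $x$ parents of type $j$ at a step $n\in J$, the likelihood ratio of their individual offspring vectors is $\frac12\sum_{\pm}\prod_{k\le x}(1\pm\varepsilon h(\xi_j(n,k)))$. Its second moment under $P_0$ is
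\[
\tfrac12\big((1+\varepsilon^2v)^x+(1-\varepsilon^2v)^x\big)\le\cosh(\varepsilon^2x)\le e^{\varepsilon^4x^2/2}.
\]
The Kullback--Leibler divergence is at most the logarithm of this second moment, and it does not increase when only $X_n$ is observed. By the chain rule, $\mathrm{KL}(Q\|P_0)\le C\ell\varepsilon^4=C\varepsilon_0^4\log R$. For every event $A$ one has $\mathrm{KL}(Q\|P_0)\ge Q(A)\log(1/P_0(A))-\log2$. Hence
\[
Q(\sigma\in J)\le C\varepsilon_0^4+\frac{\log2}{\log R}\le\frac\beta2
\]
for small $\varepsilon_0$ and large $R_0$.

We may assume $\ell\ge4$. Then the average $\bar\varsigma$ of the signs satisfies $\bar\varsigma^2\le1/2$ with probability at least $1/2$. So some choice of signs has $\bar\varsigma^2\le1/2$ and $P(\sigma\in J)\le\beta$. For this choice
\[
\cE_\xi(J)=\ell\varepsilon^2(1-\bar\varsigma^2)\int\Big(\sum_xh(x)F_j(x)s^x\Big)^2ds\ge c\sqrt{\ell\log R}.
\]
Finally, $P(\sigma<\min J)=P_0(\sigma<\min J)\le\alpha$.
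\end{proof}

\subsection{Imitation of the null hypothesis}

Exponential tilting of the path law of a Galton--Watson process gives another Galton--Watson process, in a varying environment. We show that in case (ii) of Theorem \ref{large} the likelihood ratio of $\theta$ to $\theta'$ is, up to exponentially small errors, the Laplace transform of a \emph{positive} measure. This represents $\theta$ as a mixture of small tilts of $\theta'$.

From now on constants may depend on $\theta$ and $\theta'$, and $z\cdot w=\sum_kz_kw_k$ also for complex vectors. For a regular dynamics let
\[
\psi_j(u)=\log\sum_yF_j(y)e^{u\cdot y},\qquad \chi(u)=\sum_k\lambda_k(e^{u_k}-1),\qquad \Lambda(z,u)=(\bar x+z)\cdot\psi(u)+\chi(u).
\]
These are holomorphic for $u$ near $0$, and $K\Lambda(z,\cdot)$ is the cumulant generating function of one step from the state $K(\bar x+z)$.

By an \emph{amplitude} we mean a sequence of functions $\kappa_K$, holomorphic on a fixed complex neighbourhood of $0$ and real at real points, which converges uniformly to a function $\kappa$ with $\kappa(0)>0$. The first lemma is a form of the saddlepoint approximation of \citet{dan}.

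\begin{lemma}\label{saddle}
For a regular dynamics there are an amplitude $\kappa_K$ and a holomorphic function $\cI$ of $z=(z_0,z_1)$ near $0\in\mathbb C^{2p}$, real at real points, such that
\[
\cI(z)=\tfrac12(z_1-\mm z_0)^\top\bV^{-1}(z_1-\mm z_0)+O(|z|^3).
\]
Uniformly for states $x_k=K(\bar x+z_k)$ with $z$ near $0$, the transition probability from $x_0$ to $x_1$ is
\[
K^{-p/2}\kappa_K(z)\,e^{-K\cI(z)}\big(1+O(e^{-cK})\big).
\]
\end{lemma}

\begin{proof}
We have $\nabla_u\Lambda(z_0,0)=\bar x+\mm z_0$, and $\nabla_u^2\Lambda(0,0)=\bV$ is positive definite. So the equation $\nabla_u\Lambda(z_0,u)=\bar x+z_1$ has a holomorphic solution $u=\bV^{-1}(z_1-\mm z_0)+O(|z|^2)$, which is real for real $z$. The function $\cI(z)=u\cdot(\bar x+z_1)-\Lambda(z_0,u)$ has the stated expansion.

By Fourier inversion the transition probability equals
\[
(2\pi)^{-p}\int_{[-\pi,\pi]^p}E\big(e^{(u+\ii w)\cdot(X_1-x_1)}\mid X_0=x_0\big)\,dw .
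\]
Because the innovation is Poisson, the integrand has modulus at most
\[
e^{-K\cI(z)}\exp\Big(-K\sum_k\lambda_ke^{u_k}(1-\cos w_k)\Big).
\]
Restricting the integral to a small fixed cube around $0$ therefore causes an error $O(e^{-cK})e^{-K\cI(z)}$. On this cube the integrand is $e^{-K\cI(z)+K\Theta_z(w)}$, where
\[
\Theta_z(w)=\Lambda(z_0,u+\ii w)-\Lambda(z_0,u)-\ii w\cdot(\bar x+z_1)=-\tfrac12w^\top\bV(z)w+O(|w|^3),
\]
and $\bV(0)=\bV$. If the cube is small, then $\Re\Theta_z(w)\le-c|w|^2$ on it for all small complex $z$.

Define $\kappa_K(z)=(2\pi)^{-p}K^{p/2}\int e^{K\Theta_z(w)}dw$, the integral being over the cube. This is holomorphic, and it is real for real $z$ by the symmetry $w\mapsto-w$. After the substitution $w\mapsto w/\sqrt K$, dominated convergence shows that $\kappa_K(z)$ tends uniformly to $(2\pi)^{-p}\int_{\R^p}e^{-w^\top\bV(z)w/2}dw$.
\end{proof}

The next proof localizes the classical inversion of the Weierstrass transform \citep{hir}.

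\begin{lemma}\label{laplace}
Let $\kappa_K$ be an amplitude on $\mathbb C^d$. Let $\Phi$ be holomorphic near $0$ and real at real points, with $\Phi(z)=\frac12z^\top\mathbf Az+O(|z|^3)$ for a positive definite $\mathbf A$. Then there are $r,c>0$ and, for large $K$, finite positive measures $\mu_K$ on $\R^d$ such that
\begin{equation}\label{rep}
\int e^{Kt\cdot z}\mu_K(dt)=\kappa_K(z)e^{K\Phi(z)}\big(1+O(e^{-cK})\big)
\end{equation}
uniformly for real $|z|\le r$. For every $\varepsilon>0$ the same holds for the restriction of $\mu_K$ to $\{|t|\le\varepsilon\}$, with $r$ and $c$ depending on $\varepsilon$.
\end{lemma}

\begin{proof}
By a linear change of variables assume $\mathbf A=\bI$. Put $\Psi(z)=\Phi(z)-z\cdot z/2$ and $E_K=\kappa_Ke^{K\Psi}$. Let $\cN_K$ be the centered normal density with covariance $\bI/K$, and let $\cC=[-r,r]^d$ with $r$ small. All complex points used below have norm $O(r)$. At such points $\Psi=O(r^3)$, and $\kappa(0)/2\le|\kappa_K|\le2\kappa(0)$ for large $K$. Define
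\[
h_K(t)=\int_{\cC}E_K(t+\ii w)\,\cN_K(w)\,dw,\qquad \mu_K(dt)=\one\{t\in2\cC\}\,h_K(t)\,\cN_K(t)\,dt .
\]

\emph{Positivity.} The function $h_K$ is real by the symmetry $w\mapsto-w$. With $\zeta=t+\ii w$ its integrand is
\[
(K/2\pi)^{d/2}\kappa_K(\zeta)e^{K\Theta(\zeta)},\qquad \Theta(\zeta)=\Psi(\zeta)+\tfrac12(\zeta-t)\cdot(\zeta-t).
\]
For $t\in2\cC$ the contraction principle gives a real critical point $\zeta_t=t-\nabla\Psi(\zeta_t)=t+O(r^2)$. By Cauchy's theorem, applied in one coordinate at a time, we move the contour from $t+\ii\cC$ to $\zeta_t+\ii\cC$. On the connecting pieces one coordinate has imaginary part $\pm r$, and $\Re\zeta-t=O(r^2)$. So $\Re\Theta\le-r^2/2+O(r^3)$ there.

On the new contour $\Re\Theta(\zeta_t+\ii w)\le\Theta(\zeta_t)-w\cdot w/4$. As in Lemma \ref{saddle}, its contribution is
\[
e^{K\Theta(\zeta_t)}\Big(\kappa(\zeta_t)\det\big(\bI+\nabla^2\Psi(\zeta_t)\big)^{-1/2}+o(1)\Big),
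\]
uniformly in $t$. Since $\Theta(\zeta_t)$ is real and $O(r^3)$, this term dominates when $r$ is small. Thus $h_K>0$ on $2\cC$ for large $K$.

\emph{The transform.} For $z\in\cC$, completing the square gives
\[
\int e^{Kt\cdot z}\mu_K(dt)=e^{Kz\cdot z/2}\int_{2\cC-z}\int_{\cC}E_K(z+v+\ii w)\,\cN_K(w)\cN_K(v)\,dw\,dv .
\]
The domain contains the ball $v\cdot v+w\cdot w\le r^2$. This ball and the Gaussian weight are invariant under multiplication of $v+\ii w$ by complex numbers of modulus $1$. By the mean value property, the integral over the ball is $E_K(z)$ times the Gaussian mass of the ball. The complement has mass $O(e^{-Kr^2/3})$, and $|E_K/E_K(z)|\le4e^{O(r^3)K}$ on the domain. For small $r$ this proves \eqref{rep}.

\emph{Restriction.} Let $|z|\le h\le r/2$. By \eqref{rep},
\[
\int_{\pm t_k>\varepsilon/d}e^{Kt\cdot z}\mu_K(dt)\le e^{-Kh\varepsilon/d}\int e^{Kt\cdot(z\pm he_k)}\mu_K(dt)\le Ce^{-Kh\varepsilon/d+CKh^2}\kappa_K(z)e^{K\Phi(z)}.
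\]
Choose $h$ small compared with $\varepsilon$, and sum over $k$ and the signs.
\end{proof}

Let $P_x$ and $P'_x$ be the laws of $(X_0,\dots,X_N)$ started from $x$ under the constant dynamics $\theta$ and $\theta'$.

\begin{proposition}\label{imit}
Suppose that $\bar x'=\bar x$ and that $\bS-\bS'$ is everywhere positive definite. There is a symmetric matrix $\bW$, and for every $\delta>0$ there are $r,c>0$, such that the following holds for large $K$ and $1\le N\le e^{cK}$.

There exist a finite positive measure $\nu(dt)$, vectors $u_0(t)$, and environments indexed by $t$ which satisfy \eqref{nbhd} at every step. Their path laws $P_x^t$ satisfy
\[
\Big\|P_x-\int P_x^t\,\nu_x(dt)\Big\|_1=O(e^{-cK}),\qquad
\nu_x(dt):=\exp\Big(Kz\cdot u_0(t)-\frac K2z^\top\bW z\Big)\nu(dt),
\]
uniformly over the states $x=K(\bar x+z)$ with $|z|\le r$. In particular $\nu_x$ has mass $1+O(e^{-cK})$.
\end{proposition}

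\begin{proof}
\emph{Step 1: a telescoping correction.} By Lemma \ref{saddle} the quadratic part of $2(\cI'-\cI)$ is
\begin{align*}
\mathcal Q(z_0,z_1)&=(z_1-\mm'z_0)^\top\bV'^{-1}(z_1-\mm'z_0)-(z_1-\mm z_0)^\top\bV^{-1}(z_1-\mm z_0)\\
&=:z_0^\top Q_0z_0+z_1^\top Q_1z_1+2z_1^\top Q_2z_0 ,
\end{align*}
with $Q_0,Q_1$ symmetric. Multiplying out gives
\[
\bS'(\omega)^{-1}-\bS(\omega)^{-1}=Q_0+Q_1+Q_2e^{\ii\omega}+Q_2^\top e^{-\ii\omega}.
\]
By hypothesis and compactness this is at least $2c_0\bI$ for some $c_0>0$.

The matrix Fej\'er--Riesz theorem \citep{ros} states, in degree one, that a positive semidefinite matrix trigonometric polynomial has the form $(C_1+C_0e^{\ii\omega})^*(C_1+C_0e^{\ii\omega})$. Hence there are complex matrices with
\[
C_0^*C_0+C_1^*C_1+2c_0\bI=Q_0+Q_1,\qquad C_1^*C_0=Q_2 .
\]
As in the Kalman--Yakubovich--Popov lemma of control theory, this yields a quadratic correction. With $\bW=\Re(C_0^*C_0)+c_0\bI-Q_0$ and the Euclidean norm, for real $z$,
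\begin{equation}\label{gauge}
\mathcal Q(z_0,z_1)+z_0^\top\bW z_0-z_1^\top\bW z_1=\|C_0z_0+C_1z_1\|_2^2+c_0\|z\|_2^2 .
\end{equation}
At $z_1=\mm'z_0$ we have $\mathcal Q\le0$. So $D=\bW-\mm'^\top\bW\mm'$ is positive definite, and therefore so is $\bW=\sum_{k\ge0}(\mm'^\top)^kD\,\mm'^k$.

\emph{Step 2: the likelihood ratio.} Put
\[
R_K(z_0,z_1)=\frac{\kappa_K}{\kappa'_K}\exp\Big(K(\cI'-\cI)+\frac K2z_0^\top\bW z_0-\frac K2z_1^\top\bW z_1\Big).
\]
For a path $\mathbf x=(x_0,\dots,x_N)$ with $x_0=x$ write $z_n=x_n/K-\bar x$. Let $\cT(r)$ be the set of paths with $\max_n|z_n|\le r$. Let $\approx$ mean equality up to a factor $1+O(Ne^{-c'K})$ for some $c'>0$; at the end we take $c$ less than half of all such exponents. By Lemma \ref{saddle}, on $\cT(r_1)$ with $r_1$ small,
\[
P_x(\mathbf x)\approx P'_x(\mathbf x)\,e^{-Kz_0^\top\bW z_0/2}\ \prod_{n=1}^NR_K(z_{n-1},z_n)\ e^{Kz_N^\top\bW z_N/2}.
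\]
By \eqref{gauge} and the positivity of $\bW$, Lemma \ref{laplace} applies to each of the last $N+1$ factors. Let $\mu$ be the product of the resulting measures. Denote the variable of the $n$-th factor by $(t_{n-1}^+,t_n^-)$, and that of the last factor by $t_N^+$. Put $t_0=t_0^+$ and $t_n=t_n^-+t_n^+$. After decreasing $r_1$, on $\cT(r_1)$ we have
\begin{equation}\label{path}
P_x(\mathbf x)\approx P'_x(\mathbf x)\,e^{-Kz_0^\top\bW z_0/2}\int\exp\Big(K\sum_{n=0}^Nt_n\cdot z_n\Big)\mu(dt).
\end{equation}
Let $\mu^\varepsilon\le\mu$ be the product of the restrictions to norm at most $\varepsilon$. Then \eqref{path} also holds with $\mu^\varepsilon$, on a smaller set $\cT(r_2)$. Note that $r_2$ depends on $\varepsilon$, but $r_1$ does not.

\emph{Step 3: the environments.} For $t$ in the support of $\mu^\varepsilon$ define backwards
\[
u_N=t_N,\qquad u_n=t_n+\psi'(u_{n+1}),\quad n=N-1,\dots,0 .
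\]
Here $\psi'$ is the function $\psi$ of $\theta'$, so $\psi'(u)=\mm'^\top u+O(|u|^2)$. In a suitable norm it is a contraction near $0$. Hence for small $\varepsilon$ we have $|u_n|\le C\varepsilon$, with $C$ independent of $N$. Let the environment indexed by $t$ be
\[
F_{n,j}(y)=e^{u_n\cdot y-\psi'_j(u_n)}F'_j(y),\qquad \lambda_{n,k}=\lambda'_ke^{u_{n,k}},\qquad n=1,\dots,N,
\]
and $\theta'$ afterwards. By dominated convergence it satisfies \eqref{nbhd} if $\varepsilon$ is small. Its path law is
\begin{align*}
P_x^t(\mathbf x)&=P'_x(\mathbf x)\exp\sum_{n=1}^N\big(u_n\cdot x_n-x_{n-1}\cdot\psi'(u_n)-K\chi'(u_n)\big)\\
&=P'_x(\mathbf x)\exp\Big(K\sum_{n=0}^Nt_n\cdot z_n-Kz_0\cdot u_0\Big)\Big/\mathcal Z(t),
\end{align*}
where $\mathcal Z(t)>0$ depends neither on the path nor on $x$. Take $\nu=\mathcal Z\mu^\varepsilon$, and write $\widetilde P_x=\int P_x^t\,\nu_x(dt)$. The two versions of \eqref{path} give
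\begin{equation}\label{sandwich}
\widetilde P_x\le\big(1+O(Ne^{-c'K})\big)P_x\ \text{ on }\cT(r_1),\qquad \widetilde P_x\approx P_x\ \text{ on }\cT(r_2).
\end{equation}

\emph{Step 4: the remaining paths.} Choose a norm in which $\mm'$ has operator norm $\rho'<1$, and a ball of radius $r_3$ in this norm contained in $\{|z|\le r_1\}$. Suppose that $z_{n-1}$ is in this ball. Under $P_x^t$ the conditional cumulant generating function of $X_n$ is $K\big(\Lambda'(z_{n-1},u_n+\cdot)-\Lambda'(z_{n-1},u_n)\big)$. So the conditional mean of $z_n$ is $\mm'z_{n-1}+O(\varepsilon)$. By Chernoff's bound, a deviation from this mean larger than $(1-\rho')r_3/2$ has probability $O(e^{-c'K})$.

Now fix $\varepsilon$ so small that the $O(\varepsilon)$ term is below $(1-\rho')r_3/2$. For small $r$ it follows that $P_x^t(\cT(r_1)^c)=O(Ne^{-c'K})$, uniformly in $t$. After decreasing $r$, the same argument for $\theta$ gives $P_x(\cT(r_2)^c)=O(Ne^{-c'K})$.

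The first of these bounds and the first part of \eqref{sandwich} show that $\widetilde P_x$ has total mass at most $1+O(Ne^{-c'K})$. The second bound and the second part of \eqref{sandwich} show that $\sum_{\mathbf x}(P_x(\mathbf x)-\widetilde P_x(\mathbf x))^+=O(Ne^{-c'K})$. Together these prove the proposition.
\end{proof}

\subsection{Alternative hypothesis in large populations}

\begin{proof}[Proof of Theorem \ref{large}]
Under $\theta$ we have $X_n-K\bar x=\mm(X_{n-1}-K\bar x)+M_n$ with $E|M_n|^2\le CK$. Hence, uniformly in $k^*$,
\begin{equation}\label{start}
E|X_{k^*}-K\bar x|^2\le CK .
\end{equation}

\emph{The lower bound in (ii).} Let $x_*=\lfloor K\bar x\rfloor$. By \eqref{start} there is $M$ such that the event $\Omega=\{|X_{k^*}-x_*|\le M\sqrt K\}$ has probability at least $(1+\alpha)/2$. Let $N\le e^{cK}$, and use the environments of Proposition \ref{imit} after time $k^*$. For $|x-x_*|\le M\sqrt K$ the definition of $\nu_x$ gives
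\[
\int\Big(\frac{d\nu_x}{d\nu_{x_*}}\Big)^2d\nu_{x_*}=\exp\Big(\frac{(x-x_*)^\top\bW(x-x_*)}K\Big)\int d\nu_{2x-x_*}\le e^{M^2|\bW|}\big(1+o(1)\big).
\]

Suppose that a test has level $\alpha$ and power at least $1-\beta$. Let $\pi_0$ and $\pi_t$ be its conditional probabilities of acceptance given $X_0,\dots,X_{k^*}$, under $\theta$ and under the environment $t$. Then $E\pi_0\ge1-\alpha$ and $E\pi_t\le\beta$. On $\Omega$, Proposition \ref{imit} and the Cauchy--Schwarz inequality give
\[
\pi_0\le\int\pi_t\,\nu_{X_{k^*}}(dt)+o(1)\le\Big(e^{M^2|\bW|}\int\pi_t\,\nu_{x_*}(dt)\Big)^{1/2}+o(1).
\]
Taking expectations and using Jensen's inequality,
\[
\frac{1-\alpha}2\le E(\pi_0\one_\Omega)\le\big(e^{M^2|\bW|}\beta\big)^{1/2}+o(1).
\]
For $\beta\le\beta_0:=(1-\alpha)^2e^{-M^2|\bW|}/8$ and large $K$ this is impossible.

\emph{The upper bound in (ii).} As $\theta\ne\theta'$, there are $j$ and $s\in[0,1]^p$ with $\lambda_jf_j(s)\ne\lambda'_jf'_j(s)$. Put $y=K\lambda_jf_j(s)$ and
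\[
U_n=\big(y^2D_{n,0}-2yD_{n,1}+2D_{n,2}\big)s^{X_{n+1}} .
\]
By Lemma \ref{ident},
\[
EU_n=w_nG_n(0)\,g_{n+1}(s)\,\big(K\lambda_{n,j}f_{n+1,j}(s)-y\big)^2 .
\]
This vanishes under $\theta$. For small $\delta$, all the processes considered satisfy Assumption \ref{as1} with fixed $B,\rho$ and with $CK$ in place of $K$. So under $\cH_A(\delta)$ Lemma \ref{mix} gives $EU_n\ge e^{-CK}$ for $n>k^*+k_0$. By the same lemma, the sum of $N$ consecutive $U_n$ has variance at most $CK^5N$ under both hypotheses. Chebyshev's inequality shows that a test based on this sum succeeds with $N=\lfloor e^{C'K}\rfloor$ for a large $C'$.

\emph{Statement (i).} Here any $\beta\in(0,1)$ will do. By \eqref{start} we may condition on $X_{k^*}=x$ with $|x-K\bar x|\le K^{2/3}$, and count time from $k^*$.

If $\bar x'\ne\bar x$, then $\mm'\bar x+\lambda'\ne\bar x$. Under $\theta$ we have $X_1/K\to\bar x$ in probability. Under $\cH_A(\delta)$ the vector $X_1/K$ is within $C\delta+o_P(1)$ of $\mm'\bar x+\lambda'$, uniformly in the environment. So one observation suffices.

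Now let $\bar x'=\bar x$, and choose $\omega$, $v\in\mathbb C^p$ and $y_1,y_2$ with
\[
v^*\bS(\omega)v<y_1<y_2<v^*\bS'(\omega)v .
\]
Let $\Gamma$ be the Gaussian autoregression started from $0$ with coefficient matrix $\mm$ and noise covariance $\bV$. Define $\Gamma'$ likewise, and put
\[
Q_N(z)=\frac1{NT}\sum_{n=0}^{N-T}\Big|\sum_{k=1}^Te^{\ii k\omega}\,v^*z_{n+k}\Big|^2 .
\]
By the ergodic theorem and Fej\'er's theorem, $Q_N(\Gamma)$ tends in probability to $v^*\bS(\omega)v$ when first $N\to\infty$ and then $T\to\infty$. The analogous statement holds for $\Gamma'$. Fix $T$ and $N$ with
\[
P\big(Q_N(\Gamma)\ge y_1\big)<\alpha,\qquad P\big(Q_N(\Gamma')\le y_2\big)<\beta .
\]
Let $\widetilde X_n=(X_n-E_\theta(X_n\mid X_0))/\sqrt K$, and reject when $Q_N(\widetilde X)>y_1$.

The vector $(X_1,\dots,X_N)$ is a sum of $|x|+K$ independent vectors with bounded third moments. They are the families of the initial individuals and $K$ processes with innovation means $\lambda_n$. By Lyapunov's theorem, $\widetilde X-E\widetilde X$ is asymptotically normal along every sequence of initial states and environments along which its covariance converges. Under $\theta$ the mean is zero and the limit is $\Gamma$, so the level is eventually less than $\alpha$.

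Under $\cH_A(\delta)$ the mean is not controlled, but every subsequential limit $\Gamma''$ has a covariance within $C\delta$ of that of $\Gamma'$. We use the inequality of \citet{and}: a translation does not increase the centered Gaussian measure of a symmetric convex set. Since $\sqrt{Q_N}$ is a seminorm, along the subsequence
\[
\limsup P\big(Q_N(\widetilde X)\le y_1\big)\le\sup_{a}P\big(Q_N(\Gamma''+a)\le y_2\big)\le P\big(Q_N(\Gamma'')\le y_2\big).
\]
For small $\delta$ the right side is bounded by a constant less than $\beta$. This proves (i).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
For $\delta=0$ the conditional mean of $\widetilde X_n$ is $(\mm'^n-\mm^n)(X_0-K\bar x)/\sqrt K$. By \eqref{start} it changes $\sqrt{Q_N}$ by $O_P(N^{-1/2})$ for fixed $T$, uniformly in $K$. The centered vector converges to $\Gamma'$. In case (ii) we have $v^*\bS'v<v^*\bS v$ for every $v\ne0$, so rejecting for small values of $Q_N(\widetilde X)$ works with $N$ independent of $K$.
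\end{proof}

\end{document}
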